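\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Robustness and Regularization of Support Vector Machines:\\ A Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Caramanis and Mannor that a
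regularized support vector machine (SVM) solves a robust optimization
problem. Each of their uncertainty sets lies between the set of
single-sample disturbances and its convex hull. Since the loss is convex,
only one sample needs to move, and the worst case can be read off directly.
The resulting formula also holds for separable data, and extends the
equivalence to Gaussian kernels when the disturbance budget is at least
$1/\sqrt2$. A supplementary clause of the original theorem, on the existence
of a minimizer, is false as stated; we give a counterexample and a sharp
replacement. We also derive the accompanying consistency results in about a
page.
\end{abstract}

\section{Introduction}

An SVM minimizes the hinge loss on a training set plus a penalty on the
weight vector \citep{CV95}. \citet{XCM09} showed that the penalty can be
replaced by an adversary who moves the training points subject to one shared
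budget. Their main result (Theorem~3 of that paper) states that, for
non-separable data, the worst-case hinge loss equals the undisturbed hinge
loss plus the support function of the set of allowed moves. It applies to a
whole family of uncertainty sets, which need not be convex or closed. They
then used robustness to prove that SVMs are consistent.

In this paper we show that the equivalence follows from one elementary fact:
passing to the convex hull of a set does not change the supremum of a convex
function. Our contributions are as follows.
\begin{itemize}
\item We prove the equivalence in one paragraph, for all of the original
uncertainty sets, with an arbitrary additional regularizer, and in any
Hilbert space. The proof needs no auxiliary lemma and no duality.
\item We show that lower semi-continuity of the additional regularizer does
not guarantee a minimizer, contrary to the last sentence of the original
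theorem, and we prove a corrected statement.
\item We compute the worst-case loss for separable data as well. This gives
an equivalence for kernels where the original paper gives only an upper
bound.
\item We recover the generalization bounds and the consistency theorem
without a second sample, and without bounding the size of the learned
classifier.
\end{itemize}

\subsubsection*{Earlier Proofs of the Equivalence}

The proofs known to us start from the regularized objective and establish two
matching estimates. \citet{XCM09} obtain the lower estimate by moving one
misclassified sample. For the upper estimate they divide the budget among the
samples, maximize over each sample's move, bound each hinge term, and then
maximize over the divisions. \citet{SKM19} treat more general Lipschitz losses
under a norm budget. Their upper estimate passes through a worst-case
expectation over a Wasserstein ball, and their lower estimate again moves one
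sample. \citet{CLT24} give matching estimates for the Wasserstein problem
without duality. For regression, \citet{BC18} pair the triangle inequality
with an explicit rank-one disturbance.

Our argument discards divided budgets before anything is computed. What
remains is a one-dimensional problem, which we evaluate exactly. The
ingredients are not new. The convex hull principle is classical
\citep[Theorem~32.2]{Roc70} and underlies vertex enumeration in robust
optimization \citep[see, e.g.,][]{GH13}, and the use of a misclassified sample
is due to \citet{XCM09}. What we add is the observation that their definition
of an uncertainty set is a hypothesis of this principle. The sources of the
ideas in the consistency proof are given in Section~\ref{sec:cons}.

\medskip
\noindent{\bf Structure of the Paper:} Section~\ref{sec:main} proves the
equivalence and settles the existence of minimizers. It does not depend on
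what follows. Section~\ref{sec:kernel} treats kernels and separable data,
Section~\ref{sec:cons} treats consistency, and Section~\ref{sec:end}
concludes.

\medskip
\noindent{\bf Notation:} Vectors are in boldface and belong to a real Hilbert
space $\cH$; linear classification is the case $\cH=\R^n$. We write
$[a]_+=\max(a,0)$ and $[1:m]=\{1,\dots,m\}$, and we set $\sgn 0=1$. The dual
of a norm $\|\cdot\|$ is $\|\cdot\|^*$.

\section{Robust Classification and Regularization}\label{sec:main}

Fix samples $(\x_i,y_i)\in\cH\times\{-1,+1\}$, $i\in[1:m]$. We call them
\emph{non-separable} if no $(\w,b)$ satisfies
$y_i(\langle\w,\x_i\rangle+b)>0$ for every $i$. Given a set
$\cN\subseteq\cH^m$ of disturbances, the hinge loss and its worst case are
\begin{align*}
L(\w,b)&=\sum_{i=1}^m\big[1-y_i(\langle\w,\x_i\rangle+b)\big]_+,\\
L_{\cN}(\w,b)&=\sup_{(\bd_1,\dots,\bd_m)\in\cN}\ \sum_{i=1}^m
\big[1-y_i(\langle\w,\x_i-\bd_i\rangle+b)\big]_+ .
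\end{align*}
The next two definitions are those of \citet{XCM09}.

\begin{definition}
An \emph{atomic uncertainty set} is a set $\cN_0\subseteq\cH$ containing
$\mathbf 0$ whose support function
$\sigma(\w)=\sup_{\bd\in\cN_0}\langle\w,\bd\rangle$ satisfies
$\sigma(\w)=\sigma(-\w)<\infty$ for all $\w$.
\end{definition}

In particular $\sigma\ge0$. Let $e_t(\bd)\in\cH^m$ have $\bd$ in position $t$
and $\mathbf 0$ elsewhere.

\begin{definition}
A \emph{sublinear aggregated uncertainty set} of $\cN_0$ is any $\cN$ with
$\cN^-\subseteq\cN\subseteq\cN^+$, where
\begin{align*}
\cN^-&=\{e_t(\bd)\mid t\in[1:m],\ \bd\in\cN_0\},\\
\cN^+&=\Big\{(\alpha_1\bd_1,\dots,\alpha_m\bd_m)\ \Big|\
\alpha_i\ge0,\ \textstyle\sum_i\alpha_i=1,\ \bd_i\in\cN_0\Big\}.
\end{align*}
\end{definition}

\begin{theorem}[\citealp{XCM09}]\label{thm:main}
Let the samples be non-separable and let $\cN$ be a sublinear aggregated
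uncertainty set of an atomic set $\cN_0$. Then
\[
L_{\cN}(\w,b)=\sigma(\w)+L(\w,b)\qquad\text{for all }(\w,b).
\]
Consequently, for any function $r:\cH\times\R\to\R$, minimizing $r+L_{\cN}$
is equivalent to
\begin{equation}\label{eq:svm}
\begin{split}
\min_{\w,b,\boldsymbol\xi}:\quad& r(\w,b)+\sigma(\w)+\sum_{i=1}^m\xi_i\\
\mathrm{s.t.}:\quad&\xi_i\ge1-y_i(\langle\w,\x_i\rangle+b),\quad
\xi_i\ge0,\quad i\in[1:m].
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Fix $(\w,b)$ and put $a_i=1-y_i(\langle\w,\x_i\rangle+b)$. The disturbed loss
$\sum_i[a_i+y_i\langle\w,\bd_i\rangle]_+$ is convex in the disturbance, and
each point of $\cN^+$ is a convex combination $\sum_t\alpha_te_t(\bd_t)$ of
points of $\cN^-$. So the supremum over $\cN$ equals the supremum over
$\cN^-$, where only one sample moves. Moving sample $t$ adds
$y_t\langle\w,\bd\rangle$ to $a_t$, and this quantity has supremum
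$\sigma(y_t\w)=\sigma(\w)$. Since $[\,\cdot\,]_+$ is continuous and
non-decreasing,
\begin{equation}\label{eq:exact}
L_{\cN}(\w,b)=L(\w,b)+\max_{t}\Big([a_t+\sigma(\w)]_+-[a_t]_+\Big).
\end{equation}
Each difference is at most $\sigma(\w)$, with equality if $a_t\ge0$, and
non-separability provides such a $t$. Finally, the optimal slacks
in~\eqref{eq:svm} are $\xi_i=[a_i]_+$, whose sum is $L(\w,b)$.
\end{proof}

Equation~\eqref{eq:exact} was obtained without any assumption on the samples.
Its derivation also applies unchanged if $[\,\cdot\,]_+$ is replaced
throughout by any convex non-decreasing function from $\R$ to $\R$. The
norm-regularized SVM is the following special case of the theorem.

\begin{corollary}\label{cor:norm}
Let $\|\cdot\|$ be any norm on $\R^n$, or the norm of $\cH$, and let $c>0$.
For non-separable samples and
$\cN=\{(\bd_1,\dots,\bd_m)\mid\sum_i\|\bd_i\|^*\le c\}$, we have
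$L_{\cN}(\w,b)=c\|\w\|+L(\w,b)$.
\end{corollary}

\begin{proof}
The ball $\cN_0=\{\bd\mid\|\bd\|^*\le c\}$ has $\sigma(\w)=c\|\w\|$, and
$\cN^-\subseteq\cN$. A nonzero point of $\cN$ lies in $\cN^+$, with weights
$\alpha_i=\|\bd_i\|^*/\sum_j\|\bd_j\|^*$.
\end{proof}

\subsubsection*{Existence of a Minimizer}

Write $v(\w,b)=\sigma(\w)+L(\w,b)$. The original theorem adds that the
minimum in~\eqref{eq:svm} is attained whenever $r$ is lower semi-continuous.
This fails for every data set in $\R^n$ and every $\cN_0$. Indeed, $v$ is
finite and convex, hence continuous. Therefore $r(\w,b)=e^b-v(\w,b)$ is
continuous, while $r+v=e^b$ has no minimizer.

The natural repair is to require $r$ to be bounded below, and we determine
exactly when this suffices. Call $(\mathbf u,\beta)\neq(\mathbf 0,0)$ a
\emph{free direction} if $\sigma(\mathbf u)=0$ and
$y_i(\langle\mathbf u,\x_i\rangle+\beta)\ge0$ for all $i$.

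\begin{proposition}\label{prop:attain}
Let $\cH=\R^n$. Problem~\eqref{eq:svm} has a minimizer for every lower
semi-continuous $r$ that is bounded below if and only if there is no free
direction.
\end{proposition}

\begin{proof}
The function
$q(\w,b)=\sigma(\w)+\sum_i[-y_i(\langle\w,\x_i\rangle+b)]_+$ is continuous,
positively homogeneous and at most $v$. If there is no free direction, its
minimum $\kappa$ on the unit sphere is positive, so
$v(\z)\ge\kappa\|\z\|_2$ for all $\z=(\w,b)$. Then $r+v$ is lower
semi-continuous with compact sublevel sets, and has a minimizer. If
$\mathbf d$ is a free direction, then $v(\z+\mathbf d)\le v(\z)$ for all
$\z$, because $\sigma$ is subadditive. With
$r(\z)=e^{-\langle\z,\mathbf d\rangle}$, every $\z$ is strictly improved by
$\z+\mathbf d$.
\end{proof}

There is no free direction when $\sigma$ is a norm and both labels occur, as
in Corollary~\ref{cor:norm}. Nor is there one, whatever $\cN_0$ is, when every
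nonzero $(\w,b)$ gives some sample a strictly negative margin. This is the
form of non-separability used in the original proof.

\section{Kernelization}\label{sec:kernel}

Let $k(\x,\x')=\langle\Phi(\x),\Phi(\x')\rangle$ be a kernel with feature map
$\Phi$ into $\cH$. Theorem~\ref{thm:main}, applied to the points
$\Phi(\x_i)$, is the feature-space equivalence of \citet{XCM09}. For the
Gaussian kernel, however, distinct points are always separable in $\cH$, and
in that case they state only that $L_{\cN}\le v$. Equation~\eqref{eq:exact}
lets us compare the two problems directly.

\begin{theorem}\label{thm:sep}
Let $\cN$ be a sublinear aggregated uncertainty set, and let the samples be
arbitrary. If $\inf v>1$, then $L_{\cN}$ and $v$ have the same infimum and
the same minimizers.
\end{theorem}

\begin{proof}
For $\z=(\w,b)$ let $\mu=\min_iy_i(\langle\w,\Phi(\x_i)\rangle+b)$. If
$\mu\le1$, then $L_{\cN}(\z)=v(\z)$ by~\eqref{eq:exact}. If $\mu>1$, then
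$\z/\mu$ has smallest margin $1$, and both objectives take the value
$\theta=\sigma(\w)/\mu$ there. By assumption $\theta>1$,
so~\eqref{eq:exact} gives
\[
L_{\cN}(\z)=[1-\mu+\sigma(\w)]_+=1+\mu(\theta-1)>\theta,
\qquad v(\z)=\mu\theta>\theta .
\]
Thus, in both problems, every point with $\mu>1$ is strictly improved by a
point of the region $\mu\le1$, on which the objectives coincide.
\end{proof}

Suppose that $\sigma(\w)=c\|\w\|_{\cH}$ and that two samples with opposite
labels are at distance $d<2c$ in $\cH$. Keeping only their two hinge terms,
\[
v(\w,b)\ge c\|\w\|_{\cH}+\big[2-d\|\w\|_{\cH}\big]_+\ge\min(2,\,2c/d)>1,
\]
where $2c/0=\infty$. For the Gaussian kernel, $d^2=2-2k(\x,\x')<2$. Hence the
robust and regularized problems have the same solutions for every
$c\ge1/\sqrt2$ and every training set containing both labels.

The threshold $1$ in Theorem~\ref{thm:sep} cannot be lowered. Take the
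samples $(1,+1)$ and $(-1,-1)$ on the line, and $\cN_0=[-c,c]$ with $0<c<1$.
Then $\inf v=c$, whereas $L_{\cN}(w,0)=[1-w+cw]_+=0$ for large $w$.

\section{Consistency of Regularization}\label{sec:cons}

We now give short proofs of the statistical results of \citet{XCM09}. The
partition into cells is theirs. Comparing empirical and true cell
probabilities directly, in place of matching two samples, is due to
\citet{XM12}. We combine this with the standard device of clipping the
classifier \citep[see][]{SC08} and with the comparison inequality of
\citet{Zha04}, whose proof we include.

Let $\cX\subseteq\R^n$ be bounded, and let the samples be i.i.d.\ from a Borel
distribution $\PP$ on $\cX\times\{-1,+1\}$. Write $\E$ for expectation under
$\PP$ and $\E_m$ for the average over the first $m$ samples. We assume only
that $\Phi:\cX\to\cH$ is uniformly continuous. This covers the linear case
$\Phi(\x)=\x$. It also covers the kernel condition of \citet{XCM09}, which
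bounds $\|\Phi(\x)-\Phi(\x')\|_{\cH}^2$, for nearby points, by a continuous
function of $\|\x-\x'\|_2^2$ that vanishes at $0$. For $\z=(\w,b)$ put
\[
f_{\z}(\x)=\langle\w,\Phi(\x)\rangle+b,\qquad
\ell_{\z}(\x,y)=[1-yf_{\z}(\x)]_+ .
\]

For $c>0$, a fine grid divides $\cX\times\{-1,+1\}$ into finitely many Borel
cells, on each of which $y$ is constant and the image of $\Phi$ has diameter
at most $c$. In particular $K=\sup_{\cX}\|\Phi\|_{\cH}$ is finite. Fix a
partition with these properties having the least possible number $T_c$ of
cells. Let $p_j$ and $\hat p_j$ be the true and empirical probabilities of
cell $j$, and set
\[
\gamma_{m,c}=\sum_j[p_j-\hat p_j]_+
=\max_{S\subseteq[1:T_c]}\ \sum_{j\in S}(p_j-\hat p_j).
\]
By the inequality of \citet{Hoe63}, the empirical frequency of a fixed event
falls short of its probability by $\lambda>0$ or more with probability at
most $e^{-2m\lambda^2}$. Therefore
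\begin{equation}\label{eq:tail}
\Pr(\gamma_{m,c}\ge\lambda)\le2^{T_c}e^{-2m\lambda^2}.
\end{equation}
This bound is summable in $m$ and does not involve $\PP$. So
$\gamma_{m,c}\to0$ almost surely, uniformly in $\PP$.

\begin{theorem}\label{thm:bound}
For every training set, every $\z=(\w,b)$ and every $M>0$,
\[
\E\min(\ell_{\z},M)\le M\gamma_{m,c}+c\|\w\|_{\cH}+\E_m\ell_{\z}.
\]
\end{theorem}

\begin{proof}
Let $g_j\in[0,M]$ be the supremum of $\min(\ell_{\z},M)$ on cell $j$. At every
point of that cell, $g_j\le\ell_{\z}+c\|\w\|_{\cH}$. Hence
\[
\E\min(\ell_{\z},M)\le\sum_jp_jg_j\le M\gamma_{m,c}+\sum_j\hat p_jg_j
\le M\gamma_{m,c}+c\|\w\|_{\cH}+\E_m\ell_{\z}.\qedhere
\]
\end{proof}

With $M=1$ the left side dominates the classification error, and with
$M=1+K\|\w\|_{\cH}+|b|$ it equals the expected hinge loss. These are the two
generalization bounds of \citet{XCM09}, in both the linear and the kernel
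case.\footnote{Their kernel statement has $\max_{\x}k(\x,\x)=K^2$ in place of
$K$. For $K>0$, that form follows on multiplying $\gamma_{m,c}$ by the
constant $\max(1,1/K)$.}

\subsubsection*{Convergence to the Bayes Risk}

Let $\cR(f)=\PP(\sgn f(\x)\ne y)$, and let $\cR^*$ be its infimum over
measurable $f$. The kernel is \emph{universal} if the functions
$\langle\w,\Phi(\cdot)\rangle$ approximate every bounded continuous function
on $\cX$ uniformly. Given $c_m>0$, let $\z_m$ be a minimizer of
$c_m\|\w\|_{\cH}+\E_m\ell_{\z}$. One exists: if both labels occur, project
$\w$ onto the span of the $\Phi(\x_i)$ and apply
Proposition~\ref{prop:attain}; otherwise $(\mathbf 0,y_1)$ is a minimizer.

\begin{theorem}
Suppose that the kernel is universal, and that $c_m\to0$ slowly enough that
$T_{c_m}/m\to0$. Then, for every $\PP$, $\cR(f_{\z_m})\to\cR^*$ almost
surely.
\end{theorem}

\begin{proof}
Let $\eta(\x)=\E[y\mid\x]$. Since $\cR(f)=\frac12(1-\E[\eta\sgn f])$, the rule
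$\sgn\eta$ has risk $\cR^*$, and its expected hinge loss is
$1-\E|\eta|=2\cR^*$. Fix $\epsilon>0$. Bounded continuous functions are dense
in $L^1$ of the marginal law of $\x$, and the hinge is $1$-Lipschitz. So
universality gives a fixed $\z=(\w,b)$ with $\E\ell_{\z}\le2\cR^*+\epsilon$.

Let $h_m$ be $f_{\z_m}$ clipped to $[-1,1]$, so that
$1-yh_m=\min(\ell_{\z_m},2)$. The quantity $|\eta|-\eta h_m$ is non-negative,
and is at least $|\eta|$ wherever $\sgn f_{\z_m}\neq\sgn\eta$. Hence
\begin{align*}
0\le\cR(f_{\z_m})-\cR^*
&=\E\big[|\eta|\,\mathbf 1\{\sgn f_{\z_m}\ne\sgn\eta\}\big]\\
&\le\E\big[|\eta|-\eta h_m\big]=\E\min(\ell_{\z_m},2)-2\cR^*\\
&\le2\gamma_{m,c_m}+c_m\|\w\|_{\cH}+\E_m\ell_{\z}-2\cR^* .
\end{align*}
The last step uses Theorem~\ref{thm:bound} with $M=2$, and then the optimality
of $\z_m$. Since $T_{c_m}/m\to0$, Inequality~\eqref{eq:tail} and the
Borel--Cantelli lemma give $\gamma_{m,c_m}\to0$ almost surely. By the strong
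law of large numbers, the last line therefore converges almost surely to
$\E\ell_{\z}-2\cR^*\le\epsilon$. Let $\epsilon$ tend to $0$ along a sequence.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The equivalence of robust and regularized SVMs rests on two properties of the
hinge loss. Convexity allows the adversary to spend a shared budget on a
single sample. The constant slope on misclassified samples then makes the
resulting increase independent of the data, so that it is a regularization
term. The first property does not need the second, which is why the same
argument gives an exact formula for separable data and for other convex
non-decreasing losses.

\end{document}
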